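# SOLVING A WELL-CONDITIONED SYSTEM $f(x)=0$ IS UEOPL-COMPLETE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine the complexity of solving $f(x)=0$ when $f$ is given by a circuit on a fine grid in $R^n$ and both $f$ and its inverse have Lipschitz constant $L$. The monotone homotopy path $f(x)=\lambda f(0)$ places this problem in the class UEOPL, even for exponentially large $L$. Our main result is the converse: the problem is UEOPL-hard when $L\le n$ and one only has to halve the residual. The hard systems interpolate continuously differentiable diffeomorphisms whose Jacobians are well conditioned everywhere, although their second derivatives may be exponentially large. Consequently, an exponentially ill-conditioned system of this kind can be replaced in polynomial time by a well-conditioned one with polynomially many variables.

## 1. INTRODUCTION

Our subject is the equation $f(x)=0$ in $R^n$ under the hypothesis

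$$\|x-y\|/L\le\|f(x)-f(y)\|\le L\|x-y\|\qquad\text{for all }x,y. \tag{1}$$

All norms are maximum norms unless stated otherwise. For a continuously differentiable map of $R^n$, Hadamard's theorem [10] shows that (1) holds exactly when the Jacobian and its inverse have norm at most $L$ everywhere.

Garcia and Gould [9] gave a simplicial method for following the path $f(x)=\lambda f(0)$, $0\le\lambda\le1$, which is also the path of Smale's global Newton method [15]. They observed that the residual decreases monotonically when $f$ is one-to-one on the path. Under (1) the situation could hardly be more favorable: the path is unique, monotone, and of length at most $L\|f(0)\|$. If the Jacobian also has a polynomially bounded Lipschitz constant, damped Newton steps follow it in time polynomial in $n$ and $L$. Simplicial methods are meant to work without such a bound. The question is whether (1) alone makes the problem easy.

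The familiar hardness results do not answer it. The Lipschitz maps of [1], [11] and [14] give equations that are far from one-to-one. Monotone paths were shown to be hard in [12], and unique monotone paths define the class UEOPL of [8], but those paths are exponentially long. The algorithms of [7] for invertible changes of variables assume weak convexity or smoothness, and the oracle bounds of [17] concern smooth systems.

We prove that, for systems given by circuits, the problem is **complete for UEOPL**. Membership holds with $L$ written in binary. Hardness holds with $L\le n$, for halving the residual, and on systems that satisfy (1) everywhere. Thus the monotonicity and uniqueness of the path account for everything that (1) offers to a polynomial-time algorithm. We do not treat constant $L$.

Several ingredients are borrowed. We use Rubinstein's hard Brouwer maps [14] as finite-dimensional substitutes for the fixed-point-free maps of Benyamini and Sternfeld [3]. We store numbers by displacing a lattice, as in [6], and recover them by the decoding methods of [5] and [16]. Our recursion follows the pattern of Bennett's pebbling [2]. The new task is to combine these into a diffeomorphism whose condition number does not multiply from one level of the recursion to the next.

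## 2. DESCRIPTION OF THE PROBLEM AND THE MONOTONE PATH

**ZERO.** An instance consists of an integer $L\geq 1$, a rational $\varepsilon>0$, and a circuit giving a rational vector $f(x)$ at each point of $2^{-b}Z^n\cap[-2L,2L]^n$, with $\|f(0)\|\le1$. The map is extended affinely over the simplices of Kuhn's triangulation [13]. One must find a point with $\|f(x)\|\le\varepsilon$, or a *violation*, meaning two points for which (1) fails.

**LINE.** An instance consists of an integer $N$ in binary, a circuit $T$ that accepts or rejects a string $u\in\{0,1\}^\ell$ at an index $i\in\{0,\dots,N\}$, a successor circuit $S(i,u)$, and a string accepted at $0$. One must find one of the following.

- A *clash*: two strings accepted at the same index.
- An *end*: a string $u$ accepted at $i$, where either $i=N$ or $S(i,u)$ is rejected at $i+1$.

The instance is *clean* if it has no clash and no end before $N$.

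LINE is the problem UniqueForwardEOPL+1 of [8], in different notation. It is shown there that this problem is complete for UEOPL and that UEOPL $\subseteq$ PPAD. An instance satisfying the promise of UEOPL, namely a single line with increasing potential, gives a clean instance. Indeed, accept each vertex from its own potential until that of its successor is reached, and accept the last vertex from its potential onward.

**Lemma 1.** ZERO reduces to LINE. If $f$ satisfies (1), the resulting instance is clean.

*Proof:* Assume $f(0)\ne0$. A simplex on which $f$ is singular contains a violation. We may therefore assume that the Jacobian $J$ on the simplex $2^{-b}\ge x_1\ge\dots\ge x_n\ge0$ is nonsingular. Put $x_0=(\delta,\delta^2,\dots,\delta^n)$ and
$$y(s)=(1-s)f(0)+Jx_0 .$$
Choose $\delta>0$ of polynomial bit size so small that $x_0$ is interior to this simplex and $\|Jx_0\|<\min(\varepsilon,1)$. A nonzero polynomial with coefficients of bounded bit size has no very small positive root. We can therefore also arrange that the line $y$ misses the image of every face of dimension at most $n-2$, and lies in no hyperplane spanned by the image of a facet.

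For a nonsingular simplex $\sigma$, the set $\{s:y(s)\in f(\sigma)\}$ is then empty or an interval $[s^-,s^+]$. Its endpoints come from interior points of facets, and its other points come from the interior of $\sigma$. Choose $N$ so that every such interval is longer than $1/N$. Accept $\sigma$ at $i$ if $s^-\le i/N<s^+$. Its successor is $\sigma$ if that is accepted at $i+1$, and otherwise its neighbor across the exit facet.

A clash gives overlapping intervals, hence two points with the same image. An end at $N$ gives a point with $f(x)=Jx_0$. At an earlier end there are three possibilities: the neighbor is singular, its interval overlaps that of $\sigma$, or the exit point $x$ has $\|x\|=2L$ while $\|f(x)-f(0)\|<2$. Each gives a violation. ∎

## 3. DESCRIPTION OF THE HARD SYSTEM

Fix an instance of LINE. By recording the index in the string and accepting an end at all later indices, we may assume that the successor of an accepted string is always accepted before index $N$. We may also assume that $N=2^{K+1}-2$ with $K\ge 1$, and that $\ell$ is large. These changes preserve cleanness. "Polynomial" refers to the size of the instance, and $C$ denotes an absolute constant.

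We construct a diffeomorphism from an **arbitrary** sequence of strings $u_0,\dots,u_N$. Its conditioning will not depend on the sequence. Section 5 shows how to evaluate it when these strings are the unknown vertices of the line.

The idea is as follows. The coordinates form blocks at successively finer scales. Each block is shifted and then squeezed toward the integer lattice. If the shift avoids a thin "hole", small numbers can be added to the result and read back. A hard Brouwer map supplies such a shift as a function of the block. To retain injectivity, we store the shift in the next block and apply the value read back. The hole must still have a preimage, and a "door" places that preimage at a position encoding some $u_i$. Each block has two successive doors. Between them, the finer blocks switch to the next stretch of the line.

### Rows and shifts

A *row* is a vector $v\in R^m$, with $m$ odd. An *array* is a list of rows. Adding a scalar to a row adds it to every entry, and adding a row to an array adds it to every row. Put
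$$q(v)=\operatorname{med}_l\operatorname{dist}(v_l,Z),\qquad q(x)=\max_g q(x_g),\qquad d(x)=\min_g q(x_g-\tfrac12),$$
where the $x_g$ are the rows of $x$. These functions are 1-Lipschitz. Since two majorities intersect,
$$q(v)+q(v-s)\ge\operatorname{dist}(s,Z). \tag{2}$$

The following lemma is proved in the Appendix.

**Lemma 2.** One can construct polynomially bounded integers $\kappa$ and $m\ge10\ell$, with $m$ odd, an $m\times\kappa$ matrix $B$, and an inverse polynomial $D>0$, with the following properties.

(a) $\|Ba\|\le10^{-3}$ whenever $\|a\|\le3$.

(b) For every index $i$, every scale $\omega\in(0,1]$, and arrays with at most $2(1+K\kappa)$ rows, there is a polynomial-time computable $C^{1,1}$ map $A_{i,\omega}$ into $[-1,1]^\kappa$ with Lipschitz constant $1/(D\omega)$.

(c) Either $d(x+\omega BA_{i,\omega}(x))\ge D\omega$, or the evaluation at $x$ produces a clash or a string accepted at $i$.

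Fix an inverse polynomial $\rho\le D/(C_0mK)$, where $C_0$ is a sufficiently large absolute constant, and put
$$\mu=\rho^8,\qquad\theta=\rho^9,\qquad M=\rho^{-14},\qquad\eta=\rho^{15}.$$
We use only the scales $\omega=1$ and $\omega=\rho^3$.

Let $\langle s\rangle$ equal $0$ for $s\le0$, $3s^2-2s^3$ on $[0,1]$, and $1$ for $s\ge1$. Let $\{s\}\in[-\frac12,\frac12)$ be the representative of $s$ modulo 1.

*Rounding.* In the formulas defining our map, corners are rounded at scale $\nu=2^{-1/\rho}$. Thus $|s|$ is replaced by $(s^2+\nu^2)/(2\nu)$ for $|s|\le\nu$, and the corners of $\operatorname{dist}(s,Z)$ are treated likewise. We take $\max(s,s')=(s+s'+|s-s'|)/2$ and build minima, positive parts and medians from it, using a sorting network for medians.

Call a quantity *negligible* if it is at most $\nu$ times a polynomial. A rounded maximum, minimum or median is 1-Lipschitz and has negligible error. It does not depend on arguments that differ from its value by a non-negligible amount. The inequalities below leave room for these errors, and the identities are exact.

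### Readings

Define the clipping function $[s]_c=\min(s,c)_+-\min(-s,c)_+$. It equals $s$ when $c$ exceeds $|s|$ non-negligibly, and it vanishes when $c$ is non-negligibly negative. Its differential lies in the convex hull of $0$, $ds$ and $\pm dc$. For a row $v$ put
$$R(v)=\langle2-100q(v)\rangle\,\min_l\big(\{v_l\}+2q(v-v_l)\big),$$
$$R_1(v)=[R(v)]_{8\eta-q(v)},\qquad R_2(v)=[R(v)]_{20\theta(1-400q(v))}.$$
These functions act on arrays row by row. Write $R_i'$ for the derivative of $R_i(v+s)$ at $s=0$.

**Lemma 3.** The three readings are $C$-Lipschitz and have the following properties.

(a) $|R|\le1$, and $|R|\le5q$ up to a negligible error. If $q(v)+|s|\le1/200$, then $R(v+s)=R(v)+s$.

(b) $R_1=R$ if $q\le\eta$, and $R_1=0$ if $q\ge9\eta$. Everywhere $|R_1|\le9\eta$ and $|R_1'|\le1$.

(c) $R_2=R$ if $q\le3\theta$. Everywhere $|R_2|\le21\theta$ and $-C\theta\le R_2'\le1$.

*Proof:* Write $q=q(v)$. By (2), the $l$th term of the minimum is at least $|\{v_l\}|-2q$. It is at most $5q$ when $|\{v_l\}|\le q$. Hence only indices with $|\{v_l\}|\le7q$ matter, up to negligible errors. Wherever the first factor is nonzero, these indices stay away from the jumps of $\{\cdot\}$. Adding $s$ increases each relevant term by exactly $s$. This proves (a) and the Lipschitz bound. Parts (b) and (c) follow from the properties of clipping. ∎

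Define the squeezing function by
$$\varphi(s)=\eta s+(1-\eta)\Big\langle\frac{s-\frac12+\rho^4}{2\rho^4}\Big\rangle\quad(0\le s\le1),\qquad\varphi(s+1)=\varphi(s)+1,$$
and apply it entrywise. Then $\eta\le\varphi'\le C\rho^{-4}$, and
$$q(\varphi(x))>\eta\quad\Longrightarrow\quad d(x)<\rho^4. \tag{3}$$

### Doors

Choose a prime $\pi\in[m,2m]$. Regard a string $u$ as the coefficient list of a polynomial modulo $\pi$, with values $u(l)\in\{0,\dots,\pi-1\}$. Its *code* is the row
$$U_l=10^{-3}(2+u(l)/\pi).$$

Given a code $U$, a scale $\omega$ and $\|a\|\le3$, put $b=\omega(U-Ba)$. Every entry of $b$ lies between $10^{-3}\omega$ and $4\cdot10^{-3}\omega$. For an array $x$ and $\gamma\in[0,1]$ define
$$\xi_{gl}=\{x_{gl}+\omega U_l-\tfrac12\}/b_l,$$
$$h=\Big\langle\max_{g,l}\Big(2-\tfrac14|\xi_{gl}|-\frac{\operatorname{med}_{l'}|\xi_{gl'}-\xi_{gl}|}{10^4\rho}\Big)\Big\rangle,$$
$$G_{\omega,U}(x;a,\gamma)=x+\omega Ba+\gamma hb .$$
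Entries with $|\xi_{gl}|>10$ do not influence $h$, so the jumps of $\{\cdot\}$ are harmless. The door is *open* when $\gamma=1$.

**Lemma 4.** (a) For fixed $a$ and $\gamma$, $G$ is a diffeomorphism moving points by at most $\omega$. Both $G$ and its inverse satisfy
$$\|\delta G\|\le(C/\rho)\big(\|\delta x\|+\omega\|\delta a\|+\omega|\delta\gamma|\big),$$
where $\delta$ denotes a first-order variation.

(b) If the door is open and either $d(x+\omega U)\le2\rho\omega$ or $d(G(x))\le2\rho\omega$, then $G(x)=x+\omega U$.

*Proof:* We have $|\delta h|\le(C/\rho)(\|\delta x\|/\omega+\|\delta a\|)$. Adding $sb$ to $x$ adds $s$ to every relevant $\xi_{gl}$ and leaves the medians unchanged. Thus $h$ is $\frac12$-Lipschitz in $s$. Inverting $G$ amounts to solving the scalar contraction equation $s=\gamma h(G-\omega Ba-sb)$. This proves (a).

If $d(x+\omega U)\le2\rho\omega$, a majority of some row has $|\xi_{gl}|\le2000\rho$, so $h=1$. If $d(G(x))\le2\rho\omega$, apply this to $G(x)-\omega U$ and use injectivity. ∎

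**Lemma 5.** From $x$, $\omega$ and an approximation to $a$ within $\rho$, one can compute in polynomial time a list containing every string whose code satisfies either

(i) $d(x+\omega U)\le2\rho\omega$, or

(ii) $h>0$ and $d(x+\omega Ba)\ge D\omega/2$.

*Proof:* In both cases there is an $s\in[-8,10]$ with $d(x+\omega Ba+sb)\le81\rho\omega$. In case (i) take $s=1$. In case (ii) take $s=1-\xi_{gl}$ at a maximizing pair; the second hypothesis then forces $|s|\ge D$.

Try every row and every $\hat s$ on a grid of mesh $\rho$ in $[-8,10]$ with $|\hat s|\ge D/2$. For the right choices, a majority of the numbers
$$(Ba)_l-\{x_{gl}+\omega(Ba)_l-\tfrac12\}/(\omega\hat s)$$
are within $C\rho/D$ of $U_l$. Rounding recovers $u(l)$ at those positions. Sudan's algorithm [16] lists in polynomial time all polynomials of degree less than $\ell$ that agree with $m$ given values in more than $m/2$ positions, provided $m\ge10\ell$. ∎

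### The recursive map

A *block of width $k$* is a pair $x=(x^1,x^2)$ of arrays with $k$ rows each. For $p\in R^k$, let $x\oplus p$ be obtained by adding $p_g$ to row $g$ of both halves. On a list of blocks, $\oplus$ acts on the first block.

We define maps $H_\lambda$, $0\le\lambda\le1$, having a depth $j$, a width $k$ and a base index $i$. At depth zero, $H_\lambda$ is the identity on one block. At depth $j\ge1$, its argument is $X=(x,\bar X)$, where $x$ has width $k$. We use the norm
$$\|X\|=\max(\|x\|,\|\bar X\|/M)$$
on both inputs and outputs.

There are two *children*, each of depth $j-1$ and width $\kappa+k$. The first has base $i$, and the second has base $i_1=i+2^j-1$. Put $i_2=i_1+2^j-1$, the *last index* of the map. Let $U$ and $V$ be the codes of $u_{i_1}$ and $u_{i_2}$. From now on $\omega=\rho^3$. Set
$$\tau(\lambda,v)=3\langle2\lambda\rangle+6\langle2\lambda-1\rangle\Big\langle\max\Big(\frac{q(\varphi(v^1))}{\theta}-1,\ 2-\frac{2d(v^2)}{\rho}\Big)\Big\rangle,$$
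$$t=\tau(\lambda,x+U),\qquad\bar\lambda=\langle t\rangle-\langle t-4\rangle+\langle t-5\rangle .$$
Let $\bar H$ be the first child if $t\le5$, and the second otherwise. Define $H_\lambda(X)=(w,\bar Y)$ by
$$\bar Y=\bar H_{\bar\lambda}(\bar X)\oplus(p_a,p_c),\qquad a=[R(y_a)/\mu]_2,\qquad c=R(y_c). \tag{4}$$
Here $(y_a,y_c)$ is the second half of the first block of $\bar Y$, split into $\kappa$ rows and $k$ rows. The remaining quantities are
$$\begin{aligned}
x'&=G_{1,U}\big(x;\langle t-1\rangle a,\langle t-2\rangle\big),\\
x''&=\big(x'^1,\ G_{\omega,V}(x'^2;\langle t-7\rangle a,\langle t-8\rangle)\big),\\
z&=\varphi(x''),\\
\chi&=\big(\langle t-1\rangle-\langle t-3\rangle+\langle t-6\rangle\big)\,\langle2-q(z^2)/\theta\rangle,\\
w&=\big(z^1,\ z^2+R_2(z^1)\big)\oplus\chi c/M,\\
p_a&=\mu\big((\langle t\rangle-\langle t-7\rangle)A_{i_1,1}(x)+\langle t-7\rangle A_{i_2,\omega}(x^2+U)\big),\\
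p_c&=-M\big(R_1(z^1)+R_1(z^2)\big).
\end{aligned} \tag{5}$$

These equations are explicit in the order
$$t,\ p_a,\ a,\ z,\ p_c,\ c,\ w.$$
Note that $p=(p_a,p_c)$ has norm at most $18\rho$. The parameters of the first door depend only on $\lambda$ and $a$.

As $t$ runs from 0 to 3, the first child is switched on and the first door opens. Between 3 and 7 the children are exchanged. Between 7 and 9 the second door opens. The term $\chi c/M$ will cancel the effect of $a$ on the reading of $w$.

By induction, $H_0$ is independent of the base and the strings. At $t=5$ both $\bar\lambda$ and its derivative vanish, so the two definitions join with matching first derivatives. Thus $H$ is $C^{1,1}$. Locally it is a composition of polynomially many operations with exponentially bounded first and second derivatives. Its derivative therefore has Lipschitz constant $2^{\mathrm{poly}}$.

The map we want has depth $K$, width 1, base 0 and $\lambda=1$. Its dimension is polynomial and its last index is $N$.

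## 4. CONDITIONING

Call an output *good* if its first block satisfies $q(w^2)<30\theta$, and *bad* otherwise. In this section $P$ denotes a polynomial bound that does not depend on the depth.

**Lemma 6.** Let the depth be positive.

(a) We have $t=\tau(\lambda,x')$. If $t>3$, then $x'=x+U$ and $d(x+U)\le2\rho$.

(b) Let $\lambda=1$ and $z_*=\varphi(x^1+U,\ x^2+U+\omega V)$. In each half, either $z$ and $z_*$ agree or both have $q\le\eta$. If $q(z^2)>\eta$, then $z=z_*$ and
$$d(x+U)\le2\rho,\qquad d(x^2+U+\omega V)\le2\rho\omega. \tag{6}$$

(c) If $\lambda=1$ and the output is bad, then (6) holds. Near that point, $w=(z_*^1,\ z_*^2+R_2(z_*^1))$, which depends only on $x$.

*Proof:* For $\lambda\le\frac12$, part (a) is immediate. Otherwise the first door is open. By (3), the last factor in $\tau(\lambda,v)$ vanishes unless $d(v)\le2\rho$. Now apply Lemma 4(b).

For (b), the claim about first halves follows from (3) and Lemma 4(b). Suppose $q(z^2)>\eta$. Then $d(x''^2)<\rho^4$, so $d(x'^2)<\rho^4+\omega<\rho/4$. Hence $t=9$, both doors are open, and Lemma 4(b) applies to each. If instead $q(z_*^2)>\eta$, then $d(x^2+U)<\rho/4$, and the same conclusion follows.

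Finally, $\|w^2-z^2\|\le21\theta+1/M$. A bad output therefore has $q(z^2)>3\theta$. Throughout a neighborhood, $\chi=0$ and $z=z_*$. ∎

**Lemma 7.** The derivative of $(\lambda,X)\mapsto H_\lambda(X)$ is polynomially bounded.

*Proof:* Let $\Phi_j$ bound this derivative at depth $j$. Let $\Lambda_j$ bound the derivative of $X\mapsto R(w^2)$ at $\lambda=1$. Both are at most $C$ at depth zero.

Let $\bar w$ be the first block of $\bar H_{\bar\lambda}(\bar X)$. Equations (4) and (5) express $(w,p)$ as a function of $(\lambda,x,\bar w)$ with derivative at most $P$. Wherever $\bar\lambda=1$, the derivative of $\bar\lambda$ vanishes. There are three cases.

*Case a: $\bar\lambda<1$.* Then $t<1$ or $4<t<6$. By Lemma 6(a) and (5), $(w,p)$ does not depend on $\bar w$.

*Case b: $\bar\lambda=1$ and the child's output is bad.* By Lemma 6(c), $\bar w$ has derivative at most $P$. This is also true if the child has depth zero.

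*Case c: $\bar\lambda=1$ and the child's output is good.* Put $e=(e_a,e_c)=R(\bar w^2)$. Lemma 3(a) gives
$$a=[(p_a+e_a)/\mu]_2,\qquad c=p_c+e_c .$$
Thus $(w,p)$ is a function of $(\lambda,x,e)$ with derivative at most $P$.

We claim that, when $\lambda=1$ in Case c,
$$R(w^2)-\chi e_c/M\quad\text{does not depend on }e. \tag{7}$$
By Lemma 6(b), $\chi$ depends only on $x$. If $\chi>0$, then $q(z^2)<3\theta$, and Lemma 3(a) gives
$$R(w^2)=R(z^2)+R_2(z^1)+\chi(p_c+e_c)/M. \tag{8}$$

If $\chi<1$, then either $3<t<7$ or $q(z^2)>\eta$. In both situations $z$ and $p_c$ depend only on $x$. This proves (7), by (8) when $\chi>0$ and directly when $\chi=0$.

If $\chi=1$, equation (8) becomes
$$R(w^2)=(R-R_1)(z^2)+(R_2-R_1)(z^1)+e_c/M.$$
Each of the first two terms vanishes when its argument has $q\le\eta$. By Lemma 6(b), we may therefore replace $z$ by $z_*$. This proves (7).

The three cases now give $\Lambda_j\le\Lambda_{j-1}+P$. They also bound the derivative of $(w,p)$ by $P(1+\Lambda_{j-1})$. The derivative of $\bar\lambda$ with respect to $(\lambda,x)$ is at most $C/(\rho^4\theta)\le M$. Since the norm divides the child's output by $M$,
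$$\Phi_j\le\Phi_{j-1}+P(1+\Lambda_{j-1}).$$
Summing these recurrences proves the lemma. ∎

**Lemma 8.** Each $H_\lambda$ is a diffeomorphism whose inverse has polynomially bounded derivative.

*Proof:* An output $(w,\bar Y)$ determines $a$ and $c$ through (4). We first show that, for fixed $(\lambda,a,c)$, the map $x\mapsto w$ is invertible.

The map $x\mapsto x'$ is invertible by Lemma 4. In $x'\mapsto x''$, the door parameters depend on $t=\tau(\lambda,x')$, which is $C/\rho$-Lipschitz in $x'^2$. By Lemma 4(a), inversion is a contraction problem with constant $C\omega/\rho^2=C\rho$. The maps $\varphi$ and
$$z\mapsto\tilde z=(z^1,z^2+R_2(z^1))$$
are plainly invertible.

It remains to invert $\tilde z\mapsto w$. Put $t^\flat=\tau(\lambda,\varphi^{-1}(z))$. If $t\le7$, then $x''=x'$, so $t=t^\flat$. If $t^\flat\le7$, then $x''$ is its own preimage under the second door, so again $t=t^\flat$. The functions of $t$ occurring in $\chi$ and $\bar\lambda$ are constant for $t\ge7$. Hence they can be evaluated at $t^\flat$, and both $\chi$ and $\bar\lambda$ are functions of $(\lambda,\tilde z)$.

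Vary $\tilde z$ in a direction $\oplus\,\zeta$. In row $g$ this gives
$$\delta z_g^1=\zeta_g,\qquad\delta z_g^2=(1-R_2'(z_g^1))\zeta_g. \tag{9}$$
If $q(z^1)<3\theta$, then $\delta z^2=0$. Otherwise the last factor of $\tau$ is locally 1. In either case,
$$|\delta\bar\lambda|+|\delta\chi|\le C\big(|\delta\lambda|+\|\zeta\|/\theta\big). \tag{10}$$
Consequently the scalar equation
$$\chi=\chi\big(\lambda,\ w\oplus(-\chi c/M)\big)$$
is a contraction with constant $C/(\theta M)=C\rho^5$.

We have recovered $x$, $t$ and $p$ as functions of $(\lambda,w,\bar Y)$ with derivatives at most $P$. By induction, the remaining input is uniquely determined by
$$\bar X=\bar H_{\bar\lambda}^{-1}(\bar Y\oplus(-p)). \tag{11}$$

To estimate the inverse, let $I_j$ bound the derivative of
$$(\lambda,\zeta_0)\mapsto H_\lambda^{-1}(Y\oplus\zeta_0).$$
Consider such a variation of norm 1. It leaves $\bar Y$, $a$ and $c$ fixed. By (10), it moves $\tilde z$ in a direction $\oplus\,\zeta$ with $\|\zeta\|\le1+C\rho^5$. It also gives $|\delta\bar\lambda|\le C/\theta\le M$.

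If $q(z_g^1)<3\theta$, only the first half of row $g$ moves. Otherwise $R_1(z_g^1)$ is locally zero, and (9) bounds the motion of the second half by $(1+C\theta)|\zeta_g|$. Since $|R_1'|\le1$, we obtain
$$\|\delta p_c\|\le(1+\rho)M.$$

Passing backward through the squeeze and the doors gives
$$\|\delta x''\|\le\frac C\eta,\qquad\|\delta x'\|\le\frac C{\rho\eta},\qquad|\delta t|+\|\delta x\|\le\frac C{\rho^2\eta}.$$
Both maps $A$ are $\rho^{-4}$-Lipschitz. Therefore
$$\|\delta p_a\|\le C\mu\rho^{-6}/\eta=C\rho M\le M.$$
Equation (11) now yields $I_j\le\max(P,(1+\rho)I_{j-1})$. As $\rho\le1/K$, all the $I_j$ are polynomially bounded.

Finally, let $J_j$ bound the derivative of $H_\lambda^{-1}$ in arbitrary output directions. Equation (11) gives $J_j\le J_{j-1}+P(1+I_{j-1})$, which completes the proof. ∎

## 5. EVALUATION AND COMPLETENESS

Say that a sequence $(u_i)$ *agrees with* a collection of tests if, for every tested pair $(i,u)$, the circuit $T$ accepts exactly when $u=u_i$.

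**Lemma 9.** There is a polynomial-time procedure with the following property. It is given rational $(\lambda,X)$, a number of bits of precision, and a string accepted at the base index. It makes some tests and returns a vector.

For every sequence agreeing with those tests, this vector approximates $H_\lambda(X)$ to the requested precision. If $\lambda=1$, the depth is positive and the output is bad, the procedure has also found a string accepted at the last index.

*Proof:* Every candidate string below is tested, including the given base string. Thus an accepted candidate at index $i$ is $u_i$. If a clash occurs, no sequence agrees with the tests and there is nothing to prove.

Depth zero is trivial. At depth one, two applications of $S$ give $u_{i_1}$ and $u_{i_2}$, so all the formulas can be evaluated.

At greater depth, apply Lemma 5(i) to $x$ at scale 1. If $u_{i_1}$ is found, we can compute $t$. We then also apply Lemma 5(i) to $x^2+U$ at scale $\omega$. If $u_{i_1}$ is not found, then $d(x+U)>2\rho$, so $t=3\langle2\lambda\rangle$.

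In either case we know $t$ and a string accepted at the base of the required child. Evaluate that child recursively. We can then compute $p_a$ and $a$, because the second term of $p_a$ vanishes unless $u_{i_1}$ is known. By Lemma 6(c), the searches already made prove the last assertion of the lemma.

A missing string can now affect the answer only through a door with $\gamma>0$. This is either the first door with $2<t\le3$, or the second door with $t>8$. In both cases $\bar\lambda=1$, and the child's last index immediately precedes the door's index. Test the following candidates at the door's index:

1. the successor of any string found at the child's last index;
2. any string produced while evaluating the door's map $A$;
3. the list from Lemma 5 for this door and the computed $a$.

If the child's output is bad, the first source succeeds by induction. If it is good, $a$ differs from the value of $A$ by at most $C\theta/\mu=C\rho$. By Lemma 2, either the second source succeeds or the clearance hypothesis in Lemma 5(ii) holds. In the latter case, the third source succeeds whenever $h>0$.

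Therefore, if no candidate is accepted, $h=0$, and the door can be evaluated without its string.

There is only one recursive call at each depth. All formulas have exponentially bounded derivatives, so polynomially many guard bits suffice. An error in deciding between the children near $t=5$ is harmless, since they agree there. ∎

**Theorem 1.** ZERO is UEOPL-complete. It remains hard when $L\le n$ and $\varepsilon=\|f(0)\|/2$.

The hardness reduction sends every clean instance of LINE to a system satisfying (1) throughout its box. That system approximates, by interpolation, a polynomial-time computable $C^{1,1}$ diffeomorphism $F$ of $R^n$ with
$$\|J_F(x)\|\le L,\qquad\|J_F(x)^{-1}\|\le L\qquad\text{for all }x.$$

*Proof:* Membership is Lemma 1. For hardness, take $H=H_1$ of depth $K$, and rescale the blocks so that our weighted norm becomes the maximum norm. Let $E$ be the vector that is 1 on the second half of the first block and 0 elsewhere. Put
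$$F(X)=H(X)-H(0)-E/2.$$
By Lemmas 7 and 8, $F$ satisfies (1) with a polynomial constant $L_0$, for every sequence of strings. Put $L=2L_0$ and $\varepsilon=1/4$.

The circuit for $f$ evaluates this formula by Lemma 9, with error at most $2^{-2b}$, on the grid of mesh $2^{-b}$. It uses the same approximation to $H(0)$ throughout, so $\|f(0)\|=1/2$.

The derivative of $F$ has Lipschitz constant $2^{\mathrm{poly}}$. We can therefore choose a polynomial $b$ so that every interpolant $\tilde f$ of values with this accuracy satisfies
$$\operatorname{Lip}(\tilde f-F)\le1/(2L_0).$$
Every such interpolant satisfies (1). For a clean instance, the true line agrees with every test. This proves the assertions about clean instances.

Now take an arbitrary instance and a solution of ZERO, consisting of one or two points. Run the procedure at $0$ and at the vertices of simplices containing these points. If the tests include a clash, we have solved LINE.

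Otherwise some sequence agrees with all the tests. At each index, use the accepted string if there is one, and otherwise use an untested string. For this sequence, $f$ coincides on the simplices in question with an interpolant $\tilde f$ as above. Hence the solution cannot be a violation.

It is therefore a point with $\|f\|\le1/4$. At a vertex $X$ of its simplex, $\|F(X)\|\le1/3$. In the row marked by $E$, every entry of $H(X)-H(0)$ lies in $[1/6,5/6]$. Since two majorities intersect, $H(X)$ and $H(0)$ cannot both be good. By Lemma 9, one of the two evaluations has found a string accepted at $N$.

Finally, append identity coordinates until $n\ge L$. ∎

## 6. EXAMPLES

**Example I: preconditioning.** Let $f$ be an instance of ZERO satisfying (1), with $L$ exponentially large and $\varepsilon$ exponentially small. Lemma 1 and Theorem 1 produce, in polynomial time, a system $g$ in $n'$ variables satisfying (1) with constant at most $n'$. Any point with $\|g(x)\|\le\|g(0)\|/2$ yields, in polynomial time, a point with $\|f\|\le\varepsilon$.

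**Example II: complementarity and games.** Linear complementarity problems with a P-matrix, and hence simple stochastic games, reduce to instances satisfying the promise of UEOPL [8]. A polynomial-time algorithm that halves the residual of every circuit-given system satisfying (1) with $L\le n$ would solve both problems in polynomial time.

**Example III: average-case hardness.** Assuming subexponentially secure indistinguishability obfuscation and injective one-way functions, Bitansky, Paneth and Rosen [4] construct a hard, efficiently samplable distribution of clean lines. Under the same assumptions, Theorem 1 gives efficiently samplable well-conditioned diffeomorphisms whose residual no polynomial-time algorithm can halve with non-negligible probability.

## Conclusion

For systems given by circuits, following the monotone path of Garcia and Gould to a zero is exactly as hard as solving a general problem in UEOPL. This remains true when the map and its inverse have Lipschitz constant at most the dimension. The construction uses exponentially fine scales and a condition number that grows with the dimension. Whether UEOPL-hardness persists for a fixed $L$ is not settled here.

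## Appendix: The Matrix and the Shift Rules

We prove Lemma 2. Rubinstein's theorem [14] gives absolute constants $\Lambda$ and $\varepsilon_0\in(0,1)$ with the following property. Every problem in PPAD reduces to finding $\|\psi(c)-c\|\le2\varepsilon_0$ for a polynomial-time computable, $\Lambda$-Lipschitz map $\psi$ of a cube $[-1,1]^\kappa$ into itself.

Apply this to LINE truncated at $i$. By padding, we may use the same $\kappa\ge\ell$ for every $i$. Call it a *success* if we encounter such an approximate fixed point. A success gives a clash or a string accepted at $i$. Corners are not rounded until Step 4.

**Step 1: the matrix.** Take a polynomial-size 4-wise independent family of vectors in $\{-1,1\}^\kappa$. Form the rows
$$\sum_{j=1}^{20}n_j\beta_j,$$
where each $\beta_j$ ranges over this family and each $n_j$ ranges over $\{1,\dots,10\}$. Delete one row to make their number $m$ odd.

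For a Euclidean unit vector $e$, the Paley–Zygmund inequality gives $|\beta_j\cdot e|\ge1/2$ with probability at least $3/16$. When this occurs, at most one value of $n_j$ makes the whole inner product smaller than $1/4$ in absolute value. Thus at least $0.85m$ rows have inner product at least $1/4$ in absolute value. The root mean square of the inner products is at most 201.

Divide the matrix by $6\cdot10^5\kappa$ to obtain $B$. Part (a) of Lemma 2 holds. Put $\delta=10^{-8}$. By Cauchy–Schwarz, there is a polynomial $\Gamma$ such that
$$\sum_{l\in I}|(Be)_l|-\sum_{l\in I'}|(Be)_l|\ge\|e\|/\Gamma \tag{12}$$
for all $e$, whenever $|I|>m/2$ and $|I'|\le\delta m$.

**Step 2: avoiding finitely many points.** Given polynomially many points $c_g\in R^\kappa$, we construct $e\in[-1,1]^\kappa$ with polynomial Lipschitz dependence on them. Unless a success occurs, $e$ will be at inverse polynomial distance at least $D_0$ from every $c_g$.

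Start with $e=0$ and $r=1/2$. Let $Q$ be the largest power of two not exceeding the number of points. We maintain the condition that at most $2Q-1$ points lie at distance less than $3r$ from $e$.

For each coordinate $j$, let $c_j^*$ be the $Q$th largest of the numbers
$$\big(c_{gj}-e_j-4(\|c_g-e\|-2r)_+\big)/r,$$
clipped to $[-1,1]$. Put $e^+=e+r\psi(c^*)$ and $r^+=\varepsilon_0r/3$.

Suppose that $Q$ points lie at distance less than $3r^+$ from $e^+$. Their displayed values are within $\varepsilon_0$ of $\psi(c^*)_j$. Points at distance at least $3r$ from $e$ give values at most $-1$, and there are at most $Q-1$ other points. Hence $\|c^*-\psi(c^*)\|\le\varepsilon_0$, which is a success.

Otherwise we can halve $Q$ and continue. After the round with $Q=1$, no point remains within distance $3r$. There are logarithmically many rounds. Each changes the radius and the Lipschitz bound by only a constant factor, as required.

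**Step 3: avoiding the hole.** Start with $a=0$ and $r=1/10$. For each row $x_g$ define
$$\Delta_l(a)=\operatorname{dist}\big(x_{gl}+\omega(Ba)_l-\tfrac12,\ Z\big)/\omega .$$
Give position $l$ weight $W_l=1$ if $\Delta_l(a)\le r$ and weight $0$ if $\Delta_l(a)\ge2r$, interpolating linearly between these values. On $[-1,1]^\kappa$ put
$$F_g(e)=\sum_lW_l\,\Delta_l(a+re)/r,$$
$$c_{gj}=\max_e\big(e_j-\Gamma(F_g(e)-\min F_g)\big).$$
Each term with positive weight is a multiple of the absolute value of an affine function. Thus $c_g$ is computable by linear programming. It has polynomial Lipschitz dependence on $(x/\omega,a)$ as long as $r$ is inverse polynomial.

Apply Step 2 to the points $c_g$, obtaining $e^+$. Put $a^+=a+re^+$ and $r^+=\zeta r$, where $\zeta<1/10$ is inverse polynomial and $4\zeta m\Gamma<D_0$.

For a given row, let
$$I=\{l:\Delta_l(a)<2r\},\qquad I^+=\{l:\Delta_l(a^+)<2r^+\}.$$
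Every position in $I^+$ had weight 1, so $I^+\subseteq I$. Suppose that $|I^+|>m/2$ and $|I\setminus I^+|\le\delta m$. By (12),
$$F_g(e)-F_g(e^+)\ge\|e-e^+\|/\Gamma-4\zeta m\qquad\text{for every }e.$$
This implies $\|c_g-e^+\|\le4\zeta m\Gamma<D_0$, which is impossible without a success.

Consequently, in each round, each row either has $|I^+|\le m/2$ or loses more than $\delta m$ positions. After $1/\delta$ rounds, every row has $|I|\le m/2$. The resulting point $a=A^0(x)$ lies in $[-1,1]^\kappa$ and satisfies
$$d(x+\omega BA^0(x))\ge2r\omega,$$
unless a success occurred. The number of rounds is constant. Hence $r$ is inverse polynomial and $A^0$ has Lipschitz constant $\mathrm{poly}/\omega$.

**Step 4: smoothing.** Let $n_0$ be the number of entries in the array. Compute $A^0$, to exponentially small error, on a grid of sufficiently small mesh $\omega/\mathrm{poly}$. In grid units, the Kuhn hat function at a vertex $y$ is the positive part of
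$$k_y(x)=1-\max\big(0,\max_j(x_j-y_j)\big)+\min\big(0,\min_j(x_j-y_j)\big).$$
Round the corners of $k_y$. Define $A_{i,\omega}(x)$ as the average of the computed values $A^0(y)$, with weights
$$\langle4(n_0+1)k_y(x)-1\rangle.$$
Only vertices of a simplex containing $x$ have positive weight, and at least one weight is 1. The average is therefore $C^{1,1}$ and computable in polynomial time.

The values being averaged differ by at most a constant times the mesh times the Lipschitz bound for $A^0$. Smoothing thus increases that bound by only a polynomial factor. For a sufficiently small mesh it preserves half of the clearance in Step 3, unless one of the evaluations was a success. Choosing $D$ accordingly proves Lemma 2. ∎
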